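# Distillation with Sublogarithmic Dependence on the Student Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation, a student is chosen from a class $\mathcal H$ using unlabeled examples and a teacher's predictions. Cotter et al. (2021) bound its excess risk by two approximation errors plus an estimation error of order $\sqrt{\log|\mathcal H|/n}$. We show that, for a suitable student, $\log|\mathcal H|$ can be replaced by $\sqrt{d\log|\mathcal H|}$. The parameter $d$ measures how far the best training error falls below the best risk. It is always $O(\log|\mathcal H|)$, can be exponentially smaller, and is a cost that no student can avoid. The result holds for hard and soft teachers on any input space, and it fails for every empirical risk minimizer.

We then reduce the dependence on the class size to $(\log|\mathcal H|)^\eta$ for any $\eta>0$. The remaining factor is polynomial in the sample size at which the best training error becomes reliable, measured at an accuracy that is finer by a constant $C_\eta$. A lower bound shows that this is the right form: for any fixed constant, some positive power of $\log|\mathcal H|$ is necessary.

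## 1 Introduction

Occam's razor prices a model by its description length. To choose among $|\mathcal H|$ classifiers, one collects a number of examples proportional to $\log|\mathcal H|$, so that none of them can look good by accident. Cotter et al. [11] apply this reasoning to a student trained on teacher-labeled data, and the estimation error in their main theorem is the resulting union bound.

Distillation, however, differs from ordinary learning in that the labeling function is in our hands. Only the distribution of the inputs is unknown. Some overfitting still cannot be avoided: if the best training error on $s$ examples is typically far below the best achievable risk, then no method can learn from far fewer than $s$ examples. We call this gap the *optimism*. Small optimism does not make the classifier with the best training error a good one, and does not obviously help to find one. We ask how much of the factor $\log|\mathcal H|$ remains once optimism has been accounted for.

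Our upper bounds come from the following thought experiment.

1. Give the student a hint of $\log|\mathcal H|$ nats, which names a good classifier.
2. Reveal some real examples. After this, the hint carries little information about any *single* further example.
3. Replace the hint by synthetic examples generated from it. If the optimism is small, these are almost as useful as the hint, but they carry less information. Repeat until no hint is left.

The minimax theorem converts this argument into a student that needs no hint.

The paper contributes: (i) a strengthening of the finite-class bound of [11], in which $\log|\mathcal H|$ is replaced by its geometric mean with an unavoidable parameter (Theorem 1); (ii) a bound with an arbitrarily small power of $\log|\mathcal H|$ (Theorem 2); and (iii) lower bounds showing that both the optimism and a positive power of $\log|\mathcal H|$ are needed (Theorems 3 and 4). The results are statistical, and the student is not computationally efficient.

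### 1.1 Illustration

Let the inputs form a grid with $q\ge4$ rows of width $w=4\lceil6\log q\rceil$. There are two labels, and both the true label and the teacher's label are always 1. The class has two kinds of students. A student of the first kind errs exactly on one row. A student of the second kind errs on exactly half of each row. All such patterns occur.

Draw $n=qw/4$ inputs uniformly. With probability at least $1-2/q$, *every* empirical risk minimizer is of the second kind, and has risk $1/2$. The student of Theorem 1 has risk $O(q^{-1/4})$ with comparable probability, because here $d=O(\log q)$ while $\log|\mathcal H|=\Theta(q\log q)$. Appendix A.5 verifies these claims. This toy problem is easy to solve by inspection. Its purpose is to show that no analysis of empirical risk minimization can give our bound.

## 2 Distillation with a Known Teacher

Using unlabeled data to transfer a large model into a small class goes back to Buciluǎ et al. [9], and was analyzed by Urner et al. [27]. Since [11], Dao et al. [12] have given localized bounds for students that minimize an empirical loss. For general agnostic classification, Hanneke et al. [15] determined the first-order rate of proper learners, and Mathiasen et al. [19] that of improper ones. Ben-David et al. [5] treat deterministic labels, and Altabaa et al. [2] distill an ensemble into one member of its base class. These guarantees are stated in terms of a capacity of the class, such as its VC dimension or local Rademacher complexity.

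We let the training procedure inspect the teacher, as in the models of Ben-David and Ben-David [4] and Boix-Adserà [7]. The closest upper bound is in [7]. For hard teachers, it replaces $\log|\mathcal H|$ by the VC dimension of the *Pareto frontier*, the family of inclusion-minimal error sets. In Section 1.1 every student lies on this frontier, and its VC dimension is at least $2n$, so that bound is vacuous there.

With a known teacher, distillation is an instance of Vapnik's general learning setting; [7] credits the equivalence to Chen and Rakhlin. In that setting, Shalev-Shwartz et al. [26] showed that learnability forces the optimism to vanish, and Theorem 3 is a quantitative form of their argument. For infinite classes the converse fails, as the examples of Ben-David et al. [6] show. Our subject is how the size of a finite class governs this failure.

The proofs borrow several ideas.

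- Lemma 2 uses the chain-rule bound on Bayesian excess risk of Xu and Raginsky [28].
- Lemma 3 combines pinning, or correlation rounding [3, 21, 24], with Marton's coupling [18].
- Lemma 4 is an entropy version of Erdős's construction of complete multipartite hypergraphs [13].
- The passage from leave-one-out to high-probability bounds follows Aden-Ali et al. [1] and Dughmi et al. [25].
- Theorem 4 is inspired by constructions of complexes without induced squares [16, 22, 23], which Brukhim et al. [8] brought to learning theory. It also uses the container argument of Kleitman and Winston [17].

To our knowledge, the recursions that shrink the hint are new, as are Theorems 1, 2 and 4.

## 3 Sublogarithmically Many Examples Can Suffice

Let $D$ be a distribution on $\mathcal X\times[m]$, with marginal $D_{\mathcal X}$, class probabilities $p^*(x)$, 0-1 risk $R$ and Bayes classifier $h^*$. Fix a teacher $p^t:\mathcal X\to\Delta^m$ and a finite class $\mathcal H$ of classifiers. Logarithms are natural, and
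$$L=\max\{1,\log|\mathcal H|\}.$$
For a distribution $Q$ on $\mathcal X$, the distilled risk is $R^t_Q(h)=1-\mathbb E_{x\sim Q}\,p^t_{h(x)}(x)$. We write $R^t$ when $Q=D_{\mathcal X}$, and $\widehat R^t_S$ when $Q$ is the empirical distribution of a sample $S$.

Write $\Delta_j(p)=\max_i p_i-p_j$. A map $\phi:\Delta^m\to\Delta^m$ is *margin-preserving* if it keeps the most likely label and satisfies $\Delta_j(\phi(p))\ge\Delta_j(p)$ for all $j$. For such a map, Theorem 1 of [11] states that, with probability $1-\delta$, the minimizer of $\widehat R^t_S$ on $n$ unlabeled examples has excess risk at most
$$O\!\left(\sqrt{\frac{\log(|\mathcal H|/\delta)}{n}}\right)+\min_{h\in\mathcal H}R^t(h)-\min_{h:\mathcal X\to[m]}R^t(h)+\mathbb E_x\|p^t(x)-\phi(p^*(x))\|_1. \tag{1}$$

Define the optimism and its scale by
$$\omega(s)=\sup_Q\Big\{\min_{h\in\mathcal H}R^t_Q(h)-\mathbb E_{S\sim Q^s}\min_{h\in\mathcal H}\widehat R^t_S(h)\Big\},\qquad d=\max\Big\{1,\ \sup_{s\ge1}s\,\omega(s)^2\Big\}.$$
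Both depend only on the teacher and the class. Hoeffding's maximal inequality gives $\omega(s)\le\sqrt{L/(2s)}$, so $d\le L$. Finally, let
$$\kappa(x)=\max_j\big\{\Delta_j(p^*(x))-\Delta_j(p^t(x))\big\}.$$

**Theorem 1.** *Fix $p^t$, $\mathcal H$, $n$ and $\delta\in(0,1)$. There is a randomized rule that maps $n$ unlabeled examples from $D_{\mathcal X}$ to a student $\hat h\in\mathcal H$ such that, for every $D$, with probability at least $1-\delta$,*
$$R(\hat h)-R(h^*)\le\underbrace{90\sqrt{\frac{\sqrt{dL}}{n}}+23\sqrt{\frac{\log(4/\delta)}{n}}}_{\text{estimation}}+\underbrace{\min_{h\in\mathcal H}R^t(h)-\min_{h:\mathcal X\to[m]}R^t(h)}_{\text{student approximation}}+\underbrace{\mathbb E_x\,\kappa(x)}_{\text{teacher approximation}}.$$
*Moreover, $\kappa(x)\le\|p^t(x)-\phi(p^*(x))\|_1$ for every margin-preserving $\phi$.*

Since $d\le L$, this student always satisfies (1). The main gain is in the first term, which keeps the rate $n^{-1/2}$ and tends to zero once $n\gg\sqrt{dL}$. The second term is unchanged. The third is an elementary sharpening; for a hard teacher, it equals the teacher's own excess risk.

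The same student does better still when the class is very large.

**Theorem 2.** *Let $k,s\ge1$ be integers, and suppose that*
$$n\ge5\,(2k^2s^4)^{2k}\,L^{2/k}.$$
*Then Theorem 1 holds, for the same rule, with the term $90\sqrt{\sqrt{dL}/n}$ replaced by*
$$6\,(k!)^2\big(2\omega(s)+1/s\big).$$

In particular, for every $\eta>0$, estimation error $\varepsilon$ is achieved with
$$(2d/\varepsilon)^{O_\eta(1)}\,L^\eta+O\big(\log(4/\delta)/\varepsilon^2\big)$$
examples. Neither theorem involves the size of $\mathcal X$, a reference measure, or the number of labels.

Cotter et al. also allow $\log|\mathcal H|$ to be replaced by a VC-type capacity. Such a bound may be better or worse than ours. Choosing between the two students on held-out teacher-labeled examples achieves the smaller bound, up to constants. The statistical analysis of Menon et al. [20] addresses a different benefit of the teacher, namely the reduction of label variance.

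### 3.1 Illustration of the Estimation Error

Let $\mathcal X$ be the vertex set of any finite graph with no induced 4-cycle. The teacher always predicts 1, and each student predicts 1 exactly on a maximal clique. The Pareto frontier can have VC dimension $\log_2|\mathcal H|$: take a clique, and for each of its subsets add a vertex adjacent exactly to that subset.

The optimism is nevertheless small for all such graphs. A sample $S'$ of size $2s$ induces a subgraph with $O(s^2)$ maximal cliques [14]. By Hoeffding's bound for sampling without replacement, the best training error on a random half of $S'$ is, in expectation, at most $O(\sqrt{\log(2s)/s})$ below the best training error on $S'$. Summing over $s,2s,4s,\dots$ gives $\omega(s)=O(\sqrt{\log(2s)/s})$.

Theorem 2 therefore shows that $(\log|\mathcal H|)^{o(1)}$ examples suffice at any fixed accuracy and confidence, uniformly over these graphs.

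## 4 Lower Bounds

Let
$$e^*(n)=\inf_{\hat h}\sup_Q\Big\{\mathbb E R_Q^t(\hat h)-\min_{h\in\mathcal H}R^t_Q(h)\Big\},$$
where the infimum is over randomized rules that know the teacher, see $n$ examples from $Q$, and return a member of $\mathcal H$. When $p^*=p^t$, the true and distilled risks coincide, so lower bounds on $e^*$ also apply to the true risk.

**Theorem 3.** *For every teacher and finite class, and all $n,s\ge1$,*
$$\omega(s)-\frac{\min\{n,\sqrt{dn}\}}{s}\ \le\ e^*(n)\ \le\ 20\sqrt{\frac{\sqrt{dL}}n}.$$
*If $d>1$, then $d/100\le\sup_n n\,e^*(n)^2\le400\sqrt{dL}$.*

Thus, when $d>1$, any quantity that can replace $\log|\mathcal H|$ in the estimation error is at least of order $d$. Theorem 1 attains the geometric mean of this lower bound and the original upper bound.

One might hope to remove the class size from Theorem 2, or to reduce it to $\log\log|\mathcal H|$. Both are impossible, even with hard binary labels.

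**Theorem 4.** *For every $\gamma\in(0,1)$ there are an integer $s\ge1/\gamma$ and a constant $c$ with the following property. For every $n\ge1$, there are a hard binary teacher and a finite class such that*
$$\log|\mathcal H|\le(2n)^c,\qquad \omega(s)\le\gamma,\qquad e^*(n)\ge1/5.$$

Suppose that we want estimation error at most $C(\omega(s)+1/s)$, with $C$ and $s$ fixed. Theorem 4 shows that, for suitable $s$, a positive power of $\log|\mathcal H|$ examples can be necessary, however large $C$ is. Theorem 2 shows that the power tends to zero as $C$ grows.

## 5 Conclusions and Future Work

A student with access to its teacher need not pay for its full description length. Beyond a polynomial cost determined by the optimism, it pays only a small power of $\log|\mathcal H|$, and some power is unavoidable.

The exact power remains open. For an accuracy factor $C$, our proofs place it between $2^{-O(C)}$ and $O(\log\log C/\log C)$. We also do not know whether the geometric mean in Theorem 1 is optimal, or whether an efficient student can attain it.

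## Appendix A: Proofs

We use the chain rule, data processing and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ throughout [10].

### A.1 The Student

The *profile* of an input $x$ is the reward vector $z(x)=(p^t_{h(x)}(x))_{h\in\mathcal H}\in[0,1]^{\mathcal H}$. Partition the cube into finitely many cells of side at most $\xi$. From each cell that contains a profile, choose one, and call the resulting finite set $\mathcal Z$. Replacing each profile by its representative changes each distilled risk by at most $\xi$. None of the bounds below depends on $|\mathcal Z|$.

For a distribution $Q$ on $\mathcal Z$, let $V(Q)=\max_h\mathbb E_{z\sim Q}z_h$. For a tuple $S$, let $V(S)$ be the value at its empirical distribution. The function $V$ is convex and 1-Lipschitz in total variation. Since the representatives are profiles of actual inputs,
$$V(Q)\le\mathbb E_{S\sim Q^s}V(S)\le V(Q)+\omega(s). \tag{2}$$

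All auxiliary random variables will take finitely many values. For $Z\in\mathcal Z$, define
$$\operatorname{val}(Z\mid U)=\mathbb E\,V(\operatorname{law}(Z\mid U))=\max_a\mathbb E\,Z_{a(U)},$$
where $a$ ranges over maps into $\mathcal H$. Conditioning on more variables cannot decrease this value.

Two quantities measure the advantage of a hint $W$ over examples, in the presence of side information $U$.

- $G(n,\lambda)$ is the supremum of
$$\operatorname{val}(Z_n\mid U,W)-\operatorname{val}(Z_n\mid U,Z_{<n})$$
over all laws in which $Z_1,\dots,Z_n\in\mathcal Z$ are exchangeable given $(U,W)$, and $I(W;Z_{\le n}\mid U)\le\lambda$.
- $\Pi(r,K)$ is the supremum of
$$\operatorname{val}(Y\mid U,W)-\operatorname{val}(Y\mid U,Y_1,\dots,Y_r)$$
over all laws in which $Y,Y_1,Y_2,\ldots\in\mathcal Z$ are i.i.d. given $(U,W)$, and $I(W;Y\mid U)\le K$.

So $G$ limits the total information in the hint, and $\Pi$ limits the information per example. Both lie in $[0,1]$, are nonincreasing in the first argument, and are nondecreasing in the second.

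**Lemma 1.** *Let $n\ge3$, $\tau=\lfloor n/3\rfloor$, $u=\sqrt{2\log(4/\delta)/\tau}$ and $\xi=u/2$. There is a rule whose output satisfies, with probability at least $1-\delta$,*
$$R^t(\hat h)-\min_{h\in\mathcal H}R^t(h)\le2G(\tau,L)+7u.$$
*Also, $e^*(n)\le G(n,L)+2\xi$ for all $n\ge1$ and $\xi>0$.*

*Proof.* Consider the following finite zero-sum game. The learner chooses a map $a$ from multisets of $i-1$ profiles to $\mathcal H$. The adversary chooses $S=(z^1,\dots,z^i)\in\mathcal Z^i$. The learner pays
$$V(S)-\frac1i\sum_{l=1}^i z^l_{a(S_{-l})},$$
where $S_{-l}$ omits the $l$-th entry.

The payoff is symmetric in $S$, so a mixed strategy of the adversary may be taken to be an exchangeable tuple $Z_{\le i}$. Let $W$ be the first student that attains $V(Z_{\le i})$. The tuple is exchangeable given $W$, the entropy of $W$ is at most $L$, and $\operatorname{val}(Z_i\mid W)\ge\mathbb EV(Z_{\le i})$. The law of $Z_i$ given $Z_{<i}$ depends only on the multiset, so the learner's best response earns $\operatorname{val}(Z_i\mid Z_{<i})$ and pays at most $G(i,L)$. By the minimax theorem, some map $A_i$ from multisets to distributions on $\mathcal H$ satisfies
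$$\frac1i\sum_{l=1}^i\langle A_i(S_{-l}),z^l\rangle\ge V(S)-G(i,L)\quad\text{for all }S\in\mathcal Z^i. \tag{3}$$
Taking $i=n+1$ and averaging over an i.i.d. sample proves the second claim.

For the first claim, let $Z_1,\dots,Z_n$ be the rounded profiles of the sample. Let $\mu$ be their mean vector under $D_{\mathcal X}$, and let $\bar h$ maximize $\mu_h$. For $\tau<i\le2\tau$, put
$$q_i=A_i(Z_{<i}),\qquad X_i=\langle q_i,Z_i\rangle-(Z_i)_{\bar h}\in[-1,1].$$
Let $\mathcal F_i$ be generated by the multiset of $Z_{\le i}$ and the sequence $Z_{>i}$. These $\sigma$-fields decrease in $i$, and $X_i$ is $\mathcal F_{i-1}$-measurable. By (3), $\mathbb E[X_i\mid\mathcal F_i]\ge-G(\tau,L)$. In the forward direction, $\mathbb E[X_i\mid Z_{<i}]=\langle q_i,\mu\rangle-\mu_{\bar h}$.

Apply the Azuma–Hoeffding inequality once in each direction, each time with failure probability $e^{-\tau u^2/2}=\delta/4$. The average $\bar q$ of the $q_i$ then satisfies
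$$\mu_{\bar h}-\langle\bar q,\mu\rangle\le G(\tau,L)+2u.$$

Draw $J=\lceil\log_2(4/\delta)\rceil$ candidates from $\bar q$. By Markov's inequality, except with probability $\delta/4$, one of them has $\mu_{\bar h}-\mu_h\le2G(\tau,L)+4u$. Return the candidate with the largest reward on $Z_{2\tau+1},\dots,Z_{3\tau}$. All $J$ empirical rewards are within $u$ of their means, except with probability $2J(\delta/4)^4\le\delta/4$. The selection thus costs at most $2u$, and rounding costs at most $2\xi=u$. ∎

### A.2 Proof of Theorem 1

The next lemma trades a hint for synthetic examples.

**Lemma 2.** *For integers $1\le b\le n$ and $r\ge0$,*
$$G(n,\lambda)\le\Pi(r,\lambda/b)+G(n-b+1,\ r\lambda/b).$$
*Moreover, $G(n,\lambda)\le\sqrt{\lambda/(2n)}$.*

*Proof.* Take a law that is admissible for $G(n,\lambda)$. By the chain rule, some $i\in\{0,\dots,b-1\}$ satisfies $I(W;Z_{i+1}\mid U')\le\lambda/b$, where $U'=(U,Z_{\le i})$. By exchangeability, the same holds with $Z_n$ in place of $Z_{i+1}$.

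Given $(U',W)$, draw $W'=(Y_1,\dots,Y_r)$ i.i.d. from $\operatorname{law}(Z_n\mid U',W)$, independently of $Z_{>i}$. Then
$$\operatorname{val}(Z_n\mid U,W)\le\operatorname{val}(Z_n\mid U',W)\le\operatorname{val}(Z_n\mid U',W')+\Pi(r,\lambda/b).$$
The tuple $Z_{>i}$ is exchangeable given $(U',W,W')$, and hence given $(U',W')$. By data processing and conditional independence,
$$I(W';Z_{>i}\mid U')\le I(W';W\mid U')\le r\,I(Y_1;W\mid U')\le r\lambda/b.$$
Therefore
$$\operatorname{val}(Z_n\mid U',W')\le\operatorname{val}(Z_n\mid U,Z_{<n})+G(n-i,r\lambda/b),$$
which proves the first claim.

For the second, take $b=n$. Pinsker's and Jensen's inequalities give $\operatorname{val}(Z_n\mid U',W)\le\operatorname{val}(Z_n\mid U')+\sqrt{\lambda/(2n)}$, and $U'$ is a function of $(U,Z_{<n})$. ∎

Small optimism means that few synthetic examples are needed.

**Lemma 3.** *For $s\ge1$ and $\gamma>0$, we have $\Pi(s\lfloor K/\gamma^2\rfloor,K)\le\omega(s)+\gamma$.*

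*Proof.* The conditional entropies $a_i=H(Y_{i+1}\mid U,Y_{\le i})$ are nonincreasing. They lie between $H(Y\mid U,W)$ and $H(Y\mid U)$, which differ by at most $K$. Among the first $\lfloor K/\gamma^2\rfloor+1$ blocks of length $s$, one therefore starts at an index $i\le s\lfloor K/\gamma^2\rfloor$ with $a_i-a_{i+s}\le\gamma^2$.

Put $Q=\operatorname{law}(Y\mid U,Y_{\le i})$. For $1\le l\le s$,
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y_{i+l}\mid U,Y_{<i+l})\,\big\|\,Q\big)=a_i-a_{i+l-1}\le\gamma^2.$$
Generate pairs $(Y_{i+l},Y'_l)$ in order, each from a maximal coupling of these two distributions. Given $(U,Y_{\le i})$, the $Y'_l$ are i.i.d. from $Q$. By Pinsker's inequality, $\Pr(Y_{i+l}\ne Y'_l)\le\gamma$. Using both sides of (2),
$$\begin{aligned}
\operatorname{val}(Y\mid U,W)&\le\mathbb EV(Y_{i+1},\dots,Y_{i+s})\\
&\le\mathbb EV(Y'_1,\dots,Y'_s)+\gamma\\
&\le\operatorname{val}(Y\mid U,Y_{\le i})+\omega(s)+\gamma.\qquad∎
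\end{aligned}$$

*Proof of Theorem 1.* We first show that
$$G(n,L)\le20\,(dL)^{1/4}/\sqrt n. \tag{4}$$
Define $\gamma$ by $\gamma^4n^2=2^{13}dL$. Since $2^{17/4}<20$, it suffices to prove $G(n,L)\le2\gamma$, and we may assume $\gamma\le1$.

Start from $n_0=n$ and $\lambda_0=L$. For $j\ge1$, set
$$\gamma_j=2^{-j}\gamma,\qquad s_j=\lceil d/\gamma_j^2\rceil,\qquad n_j=\lceil n_{j-1}/2\rceil,$$
$$K_j=\lambda_{j-1}/n_j,\qquad r_j=s_j\lfloor K_j/\gamma_j^2\rfloor,\qquad\lambda_j=r_jK_j.$$
We have $\omega(s_j)\le\gamma_j$ and $n_{j-1}-n_j+1\ge n_j$. Lemma 2 with $b=n_j$, followed by Lemma 3, gives
$$G(n_{j-1},\lambda_{j-1})\le2\gamma_j+G(n_j,\lambda_j).$$
Since $s_j\le2d/\gamma_j^2$ and $n_j\ge2^{-j}n$,
$$\lambda_j\le\frac{2d\,\lambda_{j-1}^2}{\gamma_j^4n_j^2}\le64^{\,j-2}\,\frac{\lambda_{j-1}^2}{L}.$$
By induction, $\lambda_j\le64^{-j}L$. Hence $G(n_j,\lambda_j)\le\sqrt{\lambda_j}\to0$, and $G(n,L)\le\sum_{j\ge1}2\gamma_j=2\gamma$. This proves (4).

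For $n\ge3$ we have $\tau\ge n/5$. Lemma 1 and (4) then give, with probability at least $1-\delta$,
$$R^t(\hat h)-\min_{h\in\mathcal H}R^t(h)\le90\,\frac{(dL)^{1/4}}{\sqrt n}+23\sqrt{\frac{\log(4/\delta)}n}.$$
For $n\le2$ this inequality is trivial.

It remains to pass to the true risk. For every classifier $h$,
$$R(h)-R(h^*)=\mathbb E\,\Delta_{h(x)}(p^*(x))\le R^t(h)-\min_{h':\mathcal X\to[m]}R^t(h')+\mathbb E\,\kappa(x), \tag{5}$$
because $\mathbb E\,\Delta_{h(x)}(p^t(x))=R^t(h)-\min_{h'}R^t(h')$. This proves the stated bound.

Finally, fix $x$. Let $p^\phi=\phi(p^*)$, and let $i$ maximize $p^\phi_i$. For each $j$,
$$\Delta_j(p^*)-\Delta_j(p^t)\le(p^\phi_i-p^\phi_j)-(p^t_i-p^t_j)\le\|p^t-p^\phi\|_1.\qquad∎$$

### A.3 Proof of Theorem 2

Lemma 2 bounds $G$ in terms of $\Pi$. The next lemma goes in the other direction. It produces a hint whose *total* information is only a fixed multiple of the original information *per example*.

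**Lemma 4.** *For integers $s\ge1$ and $b\ge s^4$,*
$$\Pi(2s^3b,\ K)\le G(b,\ 2s^4K)+2\omega(s)+1/s.$$

*Proof.* Put $M=s^3$ and $r_0=2Mb$, and take a law that is admissible for $\Pi(r_0,K)$. Define $\lambda_0=0$ and $\lambda_i=(1+s/b)\lambda_{i-1}+sK$. Since $s/b\le1/M$,
$$\lambda_i\le(e-1)sMK\le2s^4K\qquad(i\le M).$$

*Construction.* We build integers $r_i\ge r_0-2bi$ and random blocks $B_1,\dots,B_M\in\mathcal Z^s$ with three properties.

(a) $Y_1,\dots,Y_{r_i}$ are exchangeable given $(U,B_{\le i})$.

(b) For any fixed choice of one position in each of $B_1,\dots,B_i$, the tuple $Y_{\le r_i}$ followed by the chosen entries has the law of $Y_{\le r_i+i}$.

(c) $I(B_{\le i};Y_{\le r_i}\mid U)\le\lambda_i$.

They hold for $i=0$. Suppose that they hold for $i-1$. By (c) and the chain rule, there is an integer $r_i$ with $r_{i-1}-2b\le r_i<r_{i-1}-b$ and
$$I(Y_{r_i+1};B_{<i}\mid U,Y_{\le r_i})\le\lambda_{i-1}/b.$$
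Given all the variables so far, draw the $s$ entries of $B_i$ independently from
$$Q_i=\operatorname{law}(Y_{r_i+1}\mid U,Y_{\le r_i},B_{<i}).$$

By (a) for $i-1$, the distribution $Q_i$ is a symmetric function of $Y_{\le r_i}$. This gives (a) for $i$.

Each entry of $B_i$ has the same joint law with $(U,Y_{\le r_i},B_{<i})$ as $Y_{r_i+1}$ has. Together with (b) for $i-1$ and the exchangeability of the sequence $(Y_l)$, this gives (b).

For (c), the conditional independence of the entries of $B_i$ gives
$$\begin{aligned}
I(B_i;Y_{\le r_i}\mid U,B_{<i})&\le s\,I(Y_{r_i+1};Y_{\le r_i}\mid U,B_{<i})\\
&\le s\,I(Y_{r_i+1};Y_{\le r_i}\mid U)+s\,I(Y_{r_i+1};B_{<i}\mid U,Y_{\le r_i})\\
&\le sK+s\lambda_{i-1}/b.
\end{aligned}$$
The last line uses data processing through $W$. Adding $I(B_{<i};Y_{\le r_i}\mid U)\le\lambda_{i-1}$ proves (c).

*The $Q_i$ have large value on average.* Let $B$ be the concatenation of all the blocks. Let $S$ consist of the entries of $B$ at $s$ independent uniform positions. With probability at least $1-s^2/M=1-1/s$, these positions lie in distinct blocks. Given any such positions, (b) shows that $S$ has the law of $Y_{\le s}$. Hence
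$$\mathbb EV(S)\ge\operatorname{val}(Y\mid U,W)-1/s.$$
On the other hand, apply (2) to the empirical distribution of $B$, then convexity, and then (2) to each $Q_i$:
$$\mathbb EV(S)\le\mathbb EV(B)+\omega(s)\le\frac1M\sum_{i}\mathbb EV(B_i)+\omega(s)\le\frac1M\sum_i\mathbb EV(Q_i)+2\omega(s).$$

*The blocks can be removed.* Fix $i$. Regard $(U,Y_{\le r_i})$ as side information, and $B_{<i}$ as a hint for $Y_{r_i+1},\dots,Y_{r_{i-1}}$. This tuple has length greater than $b$. By (a) it is conditionally exchangeable, and by (c) the hint carries at most $2s^4K$ nats about it. Therefore
$$\mathbb EV(Q_i)\le\operatorname{val}(Y_{r_{i-1}}\mid U,Y_{<r_{i-1}})+G(b,2s^4K)\le\operatorname{val}(Y\mid U,Y_{\le r_0})+G(b,2s^4K).$$
The last three displays prove the lemma. ∎

*Proof of Theorem 2.* Let
$$\varepsilon_0=2\omega(s)+1/s,\qquad N=\max\{2k^2s^4,\lceil L^{1/k^2}\rceil\},\qquad g_j=G(N^{2j},N^{j^2}).$$
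We claim that
$$g_j+2\varepsilon_0\le3\,(j!)^2\varepsilon_0\qquad(1\le j\le k). \tag{6}$$
For $j=1$, Lemma 2 gives $g_1\le N^{-1/2}\le1/s\le\varepsilon_0$.

For $2\le j\le k$, put $b=2s^4N^{2j-1}$ and $r=2s^3N^{2j-2}$. If $\lambda\le N^{j^2}$, then $2s^4\lambda/b\le N^{(j-1)^2}$. Lemma 4, with $N^{2j-2}\ge s^4$ in the role of its parameter $b$, yields $\Pi(r,\lambda/b)\le g_{j-1}+\varepsilon_0$. Since $r/b\le1/N$, Lemma 2 now gives
$$G((i+1)b,\lambda)\le g_{j-1}+\varepsilon_0+G(ib,\lambda/N)\qquad(i\ge1).$$

We have $j^2b\le N^{2j}$, so $g_j\le G(j^2b,N^{j^2})$. Applying the last inequality $j^2-1$ times,
$$g_j\le(j^2-1)(g_{j-1}+\varepsilon_0)+G(b,N).$$
By Lemma 2, $G(b,N)\le\sqrt{N/(2b)}\le\varepsilon_0$. It follows that $g_j+2\varepsilon_0\le j^2(g_{j-1}+2\varepsilon_0)$, which proves (6).

Finally, $N^{k^2}\ge L$ and $N\le2k^2s^4L^{1/k^2}$. The assumption on $n$ thus gives $\tau\ge n/5\ge N^{2k}$, so
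$$G(\tau,L)\le g_k\le3(k!)^2\varepsilon_0.$$
Lemma 1 and (5) complete the proof. ∎

### A.4 Proofs of the Lower Bounds

Here we also write $V(Q)=1-\min_{h\in\mathcal H}R^t_Q(h)$ for distributions $Q$ on $\mathcal X$.

*Proof of Theorem 3.* The upper bound follows from Lemma 1 and (4) by letting $\xi\to0$.

For the lower bound, fix $Q$ and a rule. Draw $S=(x_1,\dots,x_s)\sim Q^s$, and run the rule on $n$ draws from the empirical distribution of $S$. Let $E$ be the set of indices drawn. Given $E$, the output $\hat h$ is independent of the $x_i$ with $i\notin E$, so its expected reward on each of them is at most $V(Q)$. Its expected average reward on the remaining points is at most $V(Q)+\omega(|E|)$. Its expected excess risk on the empirical distribution is therefore at least
$$\mathbb EV(S)-V(Q)-\frac{\mathbb E[|E|\,\omega(|E|)]}{s}.$$
Now use $|E|\,\omega(|E|)\le\min\{n,\sqrt{dn}\}$ and take the supremum over $Q$.

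If $d>1$, then because $\omega(1)\le1$, some $s\ge2$ has $\omega(s)\ge0.95\sqrt{d/s}$. Take $n=\lceil s/4\rceil\le s/2$. Then
$$e^*(n)\ge(0.95-2^{-1/2})\sqrt{d/s}\ge\tfrac1{10}\sqrt{d/n}.\qquad∎$$

For Theorem 4, we construct a sequence of graphs on one vertex set, such that every 4-cycle in one graph has a chord in the preceding graph.

Fix an integer $J\ge\max\{160,13/\gamma\}$, and put $N=2n$. For $T\subseteq[N]$, let $F_T$ be the free group on the letters $a_i$, $i\in T$. Let $\Phi_0(F_T)=F_T$, and let $\Phi_{j+1}(F_T)$ be generated by the squares of the elements of $\Phi_j(F_T)$. These subgroups are normal, and homomorphisms map $\Phi_j$ into $\Phi_j$.

Each group $\Gamma_{T,j}=F_T/\Phi_j(F_T)$ is finite. Indeed, a subgroup of finite index in $F_T$ is finitely generated, and a finitely generated group of exponent two is finite. Deleting letters gives compatible homomorphisms $\Gamma_{T',j'}\to\Gamma_{T,j}$ whenever $T\subseteq T'$ and $j\le j'$.

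Let $\Gamma$ be the image of $F_{[N]}$ in $\prod_{|T|\le2^J}\Gamma_{T,J}$. Let $\Gamma_{-i}$ be its subgroup generated by the letters other than $a_i$. The vertex set is
$$\mathcal X_0=\{(i,g\Gamma_{-i}):i\in[N],\ g\in\Gamma\},\qquad\text{so that}\quad\log|\mathcal X_0|=O_J\big(N^{2^J}\big).$$
We call $i$ the *color* of the vertex, and the image of its coset in $\Gamma_{T,j}$ its *shadow* there. For $0\le j\le J$, two vertices are *$j$-adjacent* if their shadows in $\Gamma_{T,j}$ intersect for every $T$ with $|T|\le2^j$. This relation is symmetric and reflexive, and all pairs are 0-adjacent. A *$j$-clique* is a set of pairwise $j$-adjacent vertices.

**Lemma 5.** *Let $1\le j\le J$. If two vertices are not $(j-1)$-adjacent, then their common $j$-neighbors form a $(j-1)$-clique.*

*Proof.* Suppose otherwise. Then there are vertices $x_1,x_2,x_3,x_4$ that are cyclically $j$-adjacent, while neither $x_1,x_3$ nor $x_2,x_4$ are $(j-1)$-adjacent. Let $T$ be the union of two sets that witness these failures, so $|T|\le2^j$. The shadows $C_1,\dots,C_4$ in $\Gamma_{T,j-1}$ satisfy
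$$C_1\cap C_3=C_2\cap C_4=\emptyset.$$

In $\Gamma_{T,j}$, consecutive shadows intersect. Each shadow is connected in the Cayley multigraph, since it is a coset of a subgroup generated by letters. So there is a closed walk made of four consecutive walks, the $l$-th of which stays in the shadow of $x_l$. Its word belongs to $\Phi_j(F_T)$.

Project this walk to the Cayley multigraph of $\Gamma_{T,j-1}$. Words in $\Phi_{j-1}(F_T)$ give closed walks from the starting vertex, and counting edge traversals modulo two is a homomorphism on this subgroup. That homomorphism vanishes on squares, and hence on $\Phi_j(F_T)$. Thus the projected walk traverses every edge an even number of times.

Mark the edges that join $C_1\cap C_2$ to $C_1\setminus C_2$. The second walk uses none of them, because it stays in $C_2$. The third uses none, because it avoids $C_1$. The fourth uses none, because it avoids $C_2$. The first walk stays in $C_1$, starts in $C_4$ and hence outside $C_2$, and ends in $C_2$. It therefore traverses marked edges an odd number of times, a contradiction. ∎

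*Proof of Theorem 4.* Let $\mathcal X=\mathcal X_0\times[2J]$, and let the teacher always predict 1. Identify a binary student with the set on which it predicts 1. Let $\mathcal H_0$ consist of all sets $C\times B$ such that, for some $0\le j\le J$, the set $C$ is a $j$-clique and $|B|=J+j$. We analyze $\mathcal H_0$ first, and then pass to a small subclass.

*The optimism is small.* Fix a distribution $Q$, a sample of size $s$, and a student $C\times B$ of level $j$. Write $\nu(A)=Q(A\times B)$, and let $\mathcal N(x)$ be the set of $j$-neighbors of $x$. Let $C_S$ be the set of first coordinates of the sample points in $C\times B$.

Start from $A=\mathcal X_0$. While some $x\in C_S$ has $\nu(A\setminus\mathcal N(x))>1/J$, replace $A$ by $A\cap\mathcal N(x)$. This stops within $J$ steps. Since $C_S$ is a $j$-clique, at the end
$$C_S\subseteq A':=\{x\in A:\nu(A\setminus\mathcal N(x))\le1/J\}.$$

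We claim that
$$Q(A'\times B)\le V(Q)+3/J. \tag{7}$$
For $j=0$, the set $A'\times B$ is itself a student. For $j\ge1$, either $A'$ is a $(j-1)$-clique, or it contains a pair to which Lemma 5 applies. In both cases there is a $(j-1)$-clique $C'$ with $\nu(C')\ge\nu(A')-2/J$. Remove from $B$ the element that contributes least to $Q(C'\times B)$. This loses at most $1/J$ and leaves a student of level $j-1$, which proves (7).

For fixed $Q$, the set $A'\times B$ is determined by $j$, $B$ and the sample points at a list of at most $J$ indices. There are at most $(J+1)4^J(s+1)^J$ choices of $j$, $B$ and the list. For each choice, apply Hoeffding's inequality to the other sample points. The empirical mass of $A'\times B$ exceeds its $Q$-mass by more than $J/s+1/J$ with probability at most $e^{-2s/J^2}$. The optimism of $\mathcal H_0$ at $s$ is thus at most
$$\frac4J+\frac Js+(J+1)4^J(s+1)^Je^{-2s/J^2}.$$
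Fix $s\ge J$, depending only on $J$, so that this is at most $5/J$.

*Learning is hard.* Draw $g$ uniformly from $\Gamma$, and let $P_g$ be uniform on
$$\{(i,g\Gamma_{-i}):i\in[N]\}\times[2J].$$
All these cosets contain $g$, so the support is a student of level $J$, and $V(P_g)=1$.

With probability at least $1-n/N=1/2$, the color $i$ of a test point is absent from the $n$ training points. Condition on all the colors, and suppose that this happens. The substitution $g\mapsto ga_i$ preserves the law of $g$ and every training point. It replaces the test vertex by one whose shadow in $\Gamma_{\{i\},1}=\mathbb Z/2$ is disjoint from the original shadow. No $j$-clique with $j\ge1$ contains both vertices. A student of level 0 accepts only half of the second coordinates.

Averaging over the two vertices and the test point's second coordinate, every output therefore errs with probability at least $1/2$. So every rule with outputs in $\mathcal H_0$ has expected risk at least $1/4$, on average over $g$.

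*A small subclass suffices.* Take a finite $1/J$-net, in total variation, of the distributions on $\mathcal X$. Put $r=s\lfloor J^2\log|\mathcal X|\rfloor$, and let $\mathcal Z$ be the set of all profiles, without rounding.

For any prior on the net, let $W$ be the chosen distribution and $Y$ the profile of a draw from it. Then $I(W;Y)\le\log|\mathcal X|$. By Lemma 3, the Bayes rule with $r$ examples has expected excess risk at most $6/J$. By the minimax theorem, one randomized rule achieves this bound for every distribution in the net.

This rule has at most $|\mathcal X|^r$ possible inputs. By Carathéodory's theorem, each of its output distributions can be supported on at most $|\mathcal X|+1$ students without changing its expected reward at any point. Let $\mathcal H$ be the union of these supports. Then
$$\log|\mathcal H|\le r\log|\mathcal X|+\log(|\mathcal X|+1)=O_J\big(N^{2^{J+1}}\big),$$
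which is at most $(2n)^c$ for some $c$ that depends only on $J$.

The best risk in $\mathcal H$ is within $6/J$ of the best risk in $\mathcal H_0$ on the net, and hence within $8/J$ for every distribution. For $\mathcal H$ we conclude that
$$\omega(s)\le\frac5J+\frac8J\le\gamma,\qquad e^*(n)\ge\frac14-\frac8J\ge\frac15.\qquad∎$$

### A.5 Details of the Illustration in Section 1.1

The number of sample points in a given row is binomial with mean $w/4$. By Chernoff's bounds, it lies outside $[1,w/2]$ with probability at most $e^{-w/4}+e^{-w/12}\le2q^{-2}$. So with probability at least $1-2/q$, every student of the first kind errs on the sample, while some student of the second kind does not. Every empirical risk minimizer then has risk $1/2$.

The error sets are pairwise incomparable, and they shatter the left half of the grid. Hence the Pareto frontier has VC dimension at least $qw/2=2n$, and $2^{qw/2}\le|\mathcal H|\le2^{qw}$.

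To bound $d$, fix $Q$ and let $\alpha=\min_hR^t_Q(h)$. Some row has mass at most $1/q$, so $\alpha\le1/q$. For $\theta>0$ and every $h$,
$$\mathbb E\,e^{-\theta s\widehat R^t_S(h)}\le e^{-s\alpha(1-e^{-\theta})}.$$
Summing over $h$ and applying Jensen's inequality gives
$$\mathbb E\min_h\widehat R^t_S(h)\ge\alpha-\frac{\theta}{2q}-\frac{L}{\theta s}.$$
Optimizing over $\theta$ yields $\omega(s)\le\sqrt{2L/(qs)}$, so $d\le2w$.

Under the uniform distribution, the student approximation error is $1/q$ and the teacher term is zero. With $\delta=1/q$, Theorem 1 therefore gives risk $O(q^{-1/4})$. ∎
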